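# The Sharp Safety Factor e² for Data-Driven Inference of Conic Relations of Strictly Proper LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conic relation inferred from data supports controller design only if the system lies in the inferred cone. We ask how wrong this cone can be when it is computed by the saddle point flow or the Uzawa iteration of Koch, Montenbruck and Allgöwer. We consider noise-free experiments of finite length on square discrete time linear time-invariant systems that have a single channel or are strictly proper. At every stable equilibrium with positive radius, multiplying the radius by e² yields a valid cone. This factor is independent of the system order and the horizon, and it is optimal for two or more channels. For one channel, the optimal factor lies between the golden ratio and e². Except in a degenerate rank-one case, the guarantee holds for the limit from almost every initial condition, provided that the step size is small or, for the flow, that the center is adapted fast enough. The underlying inequality also holds away from equilibria. It extends to continuous time systems with arbitrary feedthrough, where a first-order system attains it.

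## I. Introduction

Feedback theorems allow a controller to be designed from very little information about the plant. For the conic sector theorem of Zames [1], two numbers suffice: a center $c$ and a radius $r$ such that $\|y-cu\|\le r\|u\|$ for all input-output pairs. If no model is available, it is attractive to obtain these numbers directly from experiments. A radius that is too large then only makes the design conservative, whereas a radius that is too small voids the guarantee.

Iterative experiments with time-reversed signals were used in [2], [3] to estimate the $\mathcal L^2$-gain. Koch, Montenbruck and Allgöwer [5], building on [4], developed this idea into a framework that also covers passivity and conic relations. Their flows for the gain and the shortage of passivity reach the correct value from almost all initial inputs when the extreme eigenvalue is simple. The cone of minimal radius leads instead to a min-max problem, and their convergence results for it are local [5, Thm. 4, Prop. 5]. The later method in [6] avoids iterative experiments and computes the minimal cone by semidefinite programming, given a persistently exciting trajectory and a bound on the system order.

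A user of the sampling strategy cannot know whether the initial input was close to the optimal one. We therefore ask: *if the strategy settles somewhere else, by what factor can the reported cone be too narrow?*

We are not aware of an earlier bound on this factor. The minimal radius is the distance from a matrix to the multiples of the identity. In complex spaces, its square is known to be the global maximum of a variance [7], [8], but our question concerns local maxima over real inputs. Local non-global optimizers of related quadratic problems are characterized in [9], [10], where the Hessian of the Lagrangian has exactly one eigenvalue of the wrong sign. Such information alone does not bound the error, and for general matrices the error is indeed unbounded (Sec. III-B). Approximation ratios for local maxima are known for a different problem, quadratic optimization over products of spheres [11], [12].

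Our answer is that causality limits the error. For single input single output (SISO) systems and for strictly proper square systems, every stable equilibrium with center $c$ and radius $r>0$ satisfies
$$\|y-cu\|\le \mathrm e^2\,r\,\|u\|$$
for all input-output pairs on the horizon of the experiments. Already for two channels, no smaller constant is possible.

### A. Outline

In Sec. II, we prove an inequality that bounds the true radius in terms of quantities at a single input. We then derive the guarantee for almost all initial conditions and show that the constant is optimal. Sec. III treats continuous time systems, arbitrary feedthrough and inexact convergence. Sec. IV contains two explicit examples, and Sec. V concludes.

## II. Conic Relations of Discrete Time LTI Systems

We consider a linear time-invariant (LTI) system with $m$ inputs and $m$ outputs that is initially at rest,
$$y(t)=\sum_{k\ge0}g_k\,u(t-k),\qquad g_k\in\mathbb R^{m\times m},\quad t=1,\dots,n.$$
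Stacking the signals gives $y=Gu$ with $G\in\mathbb R^{N\times N}$, where $N=mn\ge2$. The matrix $G$ is block lower triangular, so its eigenvalues are those of $g_0$.

**Assumption 1.** The feedthrough $g_0$ has a single eigenvalue $\delta$. Equivalently, $G-\delta I$ is nilpotent.

This holds for every SISO system and for every strictly proper system ($g_0=0$). We write $\lambda_1$ for the largest eigenvalue of a symmetric matrix and $S^{N-1}$ for the unit sphere. Gradients with respect to $u$ are taken on this sphere.

### A. Sampling Strategies and Their Equilibria

Let $A(c)=(G-cI)^\top(G-cI)$ and $\rho(c,u)=u^\top A(c)u$. The minimal radius satisfies
$$r_{\min}^2=\min_c\|G-cI\|^2=\min_c\max_{u\in S^{N-1}}\rho(c,u).$$
The strategies of [5] are the saddle point flow
$$\frac{\mathrm dc}{\mathrm d\tau}=-\beta\,\nabla_c\rho(c,u),\qquad \frac{\mathrm du}{\mathrm d\tau}=\nabla_u\rho(c,u)\tag{1}$$
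and the Uzawa iteration with step size $\alpha>0$,
$$c_{k+1}=u_k^\top Gu_k,\qquad u_{k+1}=\frac{u_k+\alpha p_k}{\|u_k+\alpha p_k\|},\qquad p_k=\nabla_u\rho(c_k,u_k).\tag{2}$$
All terms can be evaluated from experiments [5, Prop. 4, Sec. III-B]. The flow in [5] has $\beta=1$. Other values $\beta>0$ amount to rescaling the output and the time $\tau$.

To each $u\in S^{N-1}$ we associate a center $\hat c$ and a radius $\hat r\geq0$ by
$$\hat c=u^\top Gu,\qquad \hat r^2=\phi(u)=\|Gu\|^2-\hat c^2,$$
and we define
$$b=\nabla\hat c=(G+G^\top-2\hat cI)u,\qquad Q=A(\hat c)-\hat r^2I-bb^\top .$$
Then $b^\top u=0$ and $u^\top Qu=0$, so $\lambda_1(Q)\ge0$. Since $\rho=\phi+(c-\hat c)^2$, we have $\hat r\le r_{\min}$ and
$$\nabla_c\rho=2(c-\hat c),\qquad \nabla_u\rho=\nabla\phi-2(c-\hat c)\,b.\tag{3}$$
Moreover, $\nabla\phi=2(A(\hat c)-\hat r^2I)u$, whose derivative in a direction $x\perp u$ is $2Qx-2(\nabla\phi^\top x)u$. With respect to the splitting $\mathbb Ru\oplus u^\perp$, this means
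$$2Q=\begin{pmatrix}0&\nabla\phi^\top\\ \nabla\phi&H_\phi\end{pmatrix},\tag{4}$$
where $H_\phi$ is the Riemannian Hessian of $\phi$.

The equilibria of both (1) and (2) are the pairs $(\hat c,u)$ with $Qu=0$. At such a point, the strategy reports the cone $(\hat c,\hat r)$. Our first proposition gives a necessary condition for stability that does not involve $\alpha$ or $\beta$.

**Proposition 1.** Let $(\hat c,u)$ be an equilibrium with $\lambda_1(Q)>0$. For all $\alpha,\beta>0$, the Jacobian of (1) has a positive eigenvalue and the Jacobian of (2) has an eigenvalue greater than one. Hence every Lyapunov stable equilibrium satisfies $Q\preceq0$.

*Proof.* By (3) and (4), the Jacobian of (1) on $\mathbb R\times u^\perp$ is
$$J_\beta=2\begin{pmatrix}-\beta&\beta b^\top\\-b&Q+bb^\top\end{pmatrix},$$
and the Jacobian of (2) is $I+\alpha J_{1/(2\alpha)}$. On $u^\perp$, consider
$$M(\zeta)=Q+\frac{\zeta}{\beta+\zeta}\,bb^\top-\zeta I .$$
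Its largest eigenvalue is positive at $\zeta=0$ and negative for large $\zeta$. Thus $M(\zeta)x=0$ for some $\zeta>0$ and $x\ne0$. Then $\big(\beta b^\top x/(\beta+\zeta),\,x\big)$ is an eigenvector of $J_\beta$ with eigenvalue $2\zeta$. ∎

### B. A Bound on the True Radius

Fix any $u\in S^{N-1}$ with $\hat r>0$, not necessarily an equilibrium, and put
$$\eta=1+\frac{\lambda_1(Q)}{\hat r^2},\qquad T=\frac{G-\hat cI}{\hat r\sqrt\eta},\qquad v=Tu,\qquad w=T^\top u .$$
Then $v,w\perp u$ and $\|v\|^2=1/\eta$. The inequality $Q\preceq\lambda_1(Q)I$ reads
$$\|Tx\|^2\le\|x\|^2+|(v+w)^\top x|^2\qquad\text{for all }x\in\mathbb C^N.\tag{5}$$
For $s\in\mathbb C$ such that $I-sT$ is invertible, define
$$\psi(s)=u^\top T^2(I-sT)^{-1}u,\qquad h=1+(1+s^2)\psi,\qquad \Omega=1+\eta(1+s^2)h .$$
The function $1/\Omega$ plays a role similar to that of the characteristic function of a contraction [13], although no result from that theory is needed. We first show that $\Omega(0)$ controls the radius.

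**Lemma 1.** We have $\|G-\hat cI\|\le|\Omega(0)|\,\hat r$.

*Proof.* Let $a=w^\top v=\psi(0)$, so that $\Omega(0)=1+\eta+\eta a$. Write $w=\eta av+w_\perp$ with $w_\perp\perp v$. Since $|w^\top x|\le\|Tx\|$, inequality (5) implies for real $x$ that
$$0\le\|x\|^2+(v^\top x)^2+2(v^\top x)(w^\top x).$$
The choice $x=\eta v-w_\perp$ gives $\|w_\perp\|^2\le1+\eta+2\eta a$. Using (5) again,
$$\eta\|T\|^2\le\eta+\eta\|v+w\|^2=\eta+(1+\eta a)^2+\eta\|w_\perp\|^2\le(1+\eta+\eta a)^2 .$$
The left-hand side equals $\|G-\hat cI\|^2/\hat r^2$. ∎

The next lemma is the central step.

**Lemma 2.** If $|s|<1$ and $I-sT$ is invertible, then
$$|\Omega(s)|^2\ge1+\eta\,(1-|s|^4)\,|h(s)|^2.\tag{6}$$

*Proof.* By continuity we may assume $s\ne0$. Put $f=1+s^2\psi$, so that $h=f+\psi$. The vector $\tilde z=(I-sT)^{-1}v$ satisfies $\tilde z=v+sT\tilde z$, and hence $u^\top\tilde z=s\psi$. Therefore $z=\tilde z-s\psi u$ is orthogonal to $u$, and
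$$Tz=\frac{z-fv}{s}+\psi u .$$
In particular, $\mu:=(v+w)^\top z=v^\top z+\psi$. For $\kappa\in\mathbb C$, inserting $x=z+(\kappa/s)u$ into (5) gives
$$\|z+(\kappa-f)v\|^2-|\kappa|^2\le|s|^2\big(\|z\|^2+|\mu|^2-|\psi|^2\big).$$
The choice $\kappa=0$ shows that the right-hand side is nonnegative. The inequality thus remains true for all $\kappa$ if we drop the factor $|s|^2$. We now take $\kappa=f+\mu$ and obtain
$$2\operatorname{Re}\big(\bar\mu(\mu-\psi)\big)+\frac{|\mu|^2}{\eta}-|f+\mu|^2\le|\mu|^2-|\psi|^2 .$$
After rearranging,
$$|\psi|^2-|f|^2\le2\operatorname{Re}(\bar\mu h)-\frac{|\mu|^2}{\eta}\le\eta|h|^2 .$$
We multiply by $|1+s^2|^2$ and use $(1+s^2)\psi=h-1$ and $(1+s^2)f=1+s^2h$. This yields
$$(1-|s|^4)|h|^2\le2\operatorname{Re}\big((1+s^2)h\big)+\eta|(1+s^2)h|^2=\frac{|\Omega|^2-1}{\eta}.\qquad∎$$

Inequality (6) also limits the growth of $\Omega$ near $s=\pm\mathrm i$. For $s^2=-t$ with $0<t<1$, we have $|\Omega|\le1+\eta(1-t)|h|$, and (6) implies
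$$\big(1+t-\eta(1-t)\big)|h|^2\le2|h| .$$
Hence $|h|\le1+o(1)$ as $t\uparrow1$. Define $W$ by $W(s^2)=\Omega(s)\Omega(-s)$, which is possible because the product is even in $s$. Then
$$\limsup_{t\uparrow1}\frac{\log|W(-t)|}{1-t}\le2\eta.\tag{7}$$
As in the classical lemma of Julia, such a boundary estimate constrains the value at the origin.

**Lemma 3.** If the spectral radius of $T$ is at most one, then $|\Omega(0)|\le\mathrm e^{2\eta}$.

*Proof.* The function $W$ is holomorphic in the open unit disk, and $|W|\ge1$ there by Lemma 2. Thus $\log|W|$ is harmonic and nonnegative. Harnack's inequality gives
$$2\log|\Omega(0)|=\log|W(0)|\le\frac{1+t}{1-t}\log|W(-t)|,\qquad0<t<1.$$
The claim follows from (7) as $t\uparrow1$. ∎

The structure of $G$ enters only through the following lemma.

**Lemma 4.** Under Assumption 1, the spectral radius of $T$ is at most one.

*Proof.* Write $T=\nu I+L$ with $\nu\in\mathbb R$ and $L$ nilpotent, so that $\operatorname{tr}L=\operatorname{tr}L^2=0$. The vector $v+w$ is the component of $(L+L^\top)u$ orthogonal to $u$. In an orthonormal basis starting with $u$, it forms the off-diagonal part of both the first row and the first column of $L+L^\top$. In the Frobenius norm, we thus have
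$$2\|v+w\|^2\le\|L+L^\top\|_F^2=2\|L\|_F^2 .$$
Summing (5) over this basis gives $N\nu^2+\|L\|_F^2\le N+\|v+w\|^2$. Hence $|\nu|\le1$. ∎

We can now state the main result.

**Theorem 1.** Let Assumption 1 hold. Every $u\in S^{N-1}$ with $\hat r>0$ satisfies
$$\|G-\hat cI\|\le\hat r\,\exp\Big(2+\frac{2\lambda_1(Q)}{\hat r^2}\Big).\tag{8}$$
In particular, for all $\alpha,\beta>0$, every stable equilibrium of (1) or (2) with $\hat r>0$ satisfies
$$\hat r\le r_{\min}\le\|G-\hat cI\|\le\mathrm e^2\,\hat r.\tag{9}$$

*Proof.* Lemmas 1, 3 and 4 give (8). At a stable equilibrium, $\lambda_1(Q)=0$ by Prop. 1. ∎

### C. Convergence From Almost All Initial Conditions

To turn (9) into a guarantee for the strategies, we need their trajectories to converge. We use a potential of a type familiar from min-max optimization [14], together with the following consequence of the Łojasiewicz inequality [15, Thms. 2.2 and 3.2].

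Let $V$ be real analytic on a Euclidean space and let $\sigma>0$. Consider a bounded $C^1$ curve or a bounded sequence that satisfies, respectively,
$$\tfrac{\mathrm d}{\mathrm d\tau}V(x)\ge\sigma\|\nabla V(x)\|\,\|\dot x\|\quad\text{or}\quad V(x_{k+1})-V(x_k)\ge\sigma\|\nabla V(x_k)\|\,\|x_{k+1}-x_k\|.$$
If the velocity or step vanishes whenever the left-hand side does, then the curve or sequence converges to a single point.

**Lemma 5.** For every $G$ there is $\bar\alpha>0$ such that the following holds for (2) with $\alpha<\bar\alpha$ and for (1) with $\beta>4r_{\min}^2$. Every trajectory converges to an equilibrium, and every equilibrium at which $Q$ is negative definite on $u^\perp$ is asymptotically stable.

*Proof.* Let $\varepsilon=c-\hat c$ and $V=\phi-\varepsilon^2$. Then $\nabla V=(-2\varepsilon,\ \nabla\phi+2\varepsilon b)$, so the critical points of $V$ are the equilibria. The superlevel sets of $V$ are compact. For every real $c'$, the vector $b$ is the component of $(G+G^\top-2c'I)u$ orthogonal to $u$. Hence $\|b\|\le2r_{\min}$.

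Along (1), equation (3) gives
$$\frac{\mathrm dV}{\mathrm d\tau}=\|\nabla\phi\|^2+4(\beta-\|b\|^2)\,\varepsilon^2 .$$

For (2), note that the scale-invariant extensions of $\phi$ and $\hat c$ have bounded first and second derivatives on $\{\|u\|\ge1\}$. This set contains the segment from $u_k$ to $u_k+\alpha p_k$. Moreover, $\varepsilon_{k+1}=\hat c(u_k)-\hat c(u_{k+1})$. Hence, for some $C>0$ depending only on $G$,
$$\phi(u_{k+1})\ge\phi(u_k)+\alpha\nabla\phi(u_k)^\top p_k-C\alpha^2\|p_k\|^2,\qquad\varepsilon_{k+1}^2\le C\alpha^2\|p_k\|^2 .$$
With (3), the increase of $V$ in one step is at least
$$\varepsilon_k^2+\alpha\|p_k\|^2-4r_{\min}\alpha|\varepsilon_k|\|p_k\|-2C\alpha^2\|p_k\|^2\ge\tfrac12\big(\varepsilon_k^2+\alpha\|p_k\|^2\big)$$
whenever $\alpha<\bar\alpha=1/(16r_{\min}^2+4C)$.

In both cases, the increase of $V$ is at least a positive multiple of $\varepsilon^2+\|\nabla_u\rho\|^2$. Both $\|\nabla V\|$ and the norm of the velocity or step are at most a multiple of the square root of this quantity. Replacing $u$ by $\frac12(3-\|u\|^2)u$ in the polynomial $V$ gives an analytic extension whose Euclidean gradient equals $\nabla V$ on $\mathbb R\times S^{N-1}$. The result of [15] therefore applies, and the limit is an equilibrium by continuity.

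If $Q$ is negative definite on $u^\perp$ at an equilibrium, then this point is a nondegenerate local maximum of $V$ by (4). Thus $-V$ is a strict Lyapunov function near it. ∎

**Theorem 2.** Let Assumption 1 hold and let $\operatorname{rank}(G-\delta I)\ge2$. Consider (2) with sufficiently small $\alpha$, or (1) with $\beta>4r_{\min}^2$. For almost all initial conditions in $\mathbb R\times S^{N-1}$, the trajectory converges to an equilibrium that satisfies (9).

*Proof.* We first show that $Q\preceq0$ implies $\hat r>0$. If $\hat r=0$, then $Gu=\hat cu$, so $\hat c=\delta$ and
$$Q=(G-\delta I)^\top(I-uu^\top)(G-\delta I).$$
Then $Q\preceq0$ would force $\operatorname{rank}(G-\delta I)\le1$.

By Lemma 5 and (8), it remains to show that the equilibria with $\lambda_1(Q)>0$ attract only a null set. We adapt the usual argument [16], since (2) need not be invertible. Let $\Psi$ be the map (2) or the time-one map of (1).

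*Preimages of null sets under $\Psi$ are null.* This is clear for the flow. For (2), there is an input with $b\neq0$. Otherwise $G+G^\top$ would be a multiple of $I$, and $G-\delta I$ would be skew-symmetric and nilpotent, hence zero. Fix a point with such an input and divide the first column of $D\Psi$ by $\alpha$. As $\alpha\to0$, the result tends to
$$\begin{pmatrix}0&b^\top\\-2b&I\end{pmatrix},$$
which has determinant $2\|b\|^2\ne0$. For small $\alpha$, the analytic function $\det D\Psi$ therefore does not vanish identically. Thus $\Psi$ is a local diffeomorphism outside a null set, which proves the claim.

*Only a null set stays near an equilibrium with $\lambda_1(Q)>0$.* In a chart, split the tangent space into the invariant subspaces $X_-$ and $X_+$ of the Jacobian for the eigenvalues of modulus at most one and greater than one. By Prop. 1, $X_+\ne\{0\}$. Choose norms and $1<\theta_1<\theta_2$ such that the Jacobian expands by at most $\theta_1$ on $X_-$ and by at least $\theta_2$ on $X_+$.

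In a small closed ball, suppose that the difference of two points has an $X_+$-component at least as large as its $X_-$-component. Then the same holds for their images, and the $X_+$-component grows by a factor of at least $(\theta_1+\theta_2)/2$. Two distinct such points cannot both remain in the ball forever. The closed set of points that do remain therefore meets each translate of $X_+$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover all equilibria with $\lambda_1(Q)>0$. Every trajectory converging to one of them starts in an iterated preimage of one of these null sets. ∎

For SISO systems, the rank condition only excludes $g_1=\dots=g_{n-2}=0$.

### D. Sharpness

The worst-case systems are built from a truncated unstable all-pass filter. Let $Z$ be the $n\times n$ delay matrix, with $Ze_j=e_{j+1}$ and $Ze_n=0$. Let $P$ be the time-reversal matrix and $\chi=n^{-1/2}(1,\dots,1)^\top$.

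**Lemma 6.** For $0<a<1$, the matrix $Y=(I-aZ)(aI-Z)^{-1}$ has norm $a^{-n}$. If $a=(n-1)/(n+1)$, then $d=(I+Y^\top)\chi$ satisfies
$$Y^\top Y=I+dd^\top,\qquad d^\top\chi=a^{-n}-1,\qquad\|d\|<a^{-n}.$$

*Proof.* Let $k=(aI-Z)^{-\top}e_n=(a^{-n},\dots,a^{-1})^\top$. From
$$(I-aZ)^\top(I-aZ)-(aI-Z)^\top(aI-Z)=(1-a^2)e_ne_n^\top$$
we get $Y^\top Y=I+(1-a^2)kk^\top$, where $(1-a^2)\|k\|^2=a^{-2n}-1$. This gives the norm. Next, $I+Y=(1+a)(I-Z)(aI-Z)^{-1}$, so $d=(1+a)k/\sqrt n$. For the given $a$ we have $(1+a)/n=1-a$, and the remaining claims follow. ∎

**Theorem 3.** Let $m\ge2$ and $K<\mathrm e^2$. For every sufficiently large $n$, there is a strictly proper finite impulse response system with $m$ channels that has an equilibrium with $\hat r>0$ and $r_{\min}>K\hat r$. This equilibrium is asymptotically stable for (1) with $\beta=1$ and for (2) with every sufficiently small $\alpha$.

*Proof.* We first construct a strictly proper filter whose input of maximal gain is nearly constant. Let
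$$q(z)=\sum_{j=0}^{n-2}(1-n^{-2})^jz^j,\qquad\tilde q(z)=z^{n-1}q(1/z),\qquad X=\tilde q(Z)\,q(Z)^{-1}.$$
Since $\tilde q(0)=0$, the matrix $X$ is strictly lower triangular and Toeplitz. The zeros of $q$ lie outside the closed unit disk. Hence $q$ and $\tilde q$ are coprime, and multiplication by $\tilde q/q$ preserves the $\ell^2$-norm of the coefficients of a power series.

Identify $x\in\mathbb R^n$ with a polynomial of degree less than $n$. Then $Xx$ is the truncation of $x\tilde q/q$. Thus $\|Xx\|\le\|x\|$, with equality exactly if $x\tilde q/q$ is a polynomial of degree less than $n$. As $\deg\tilde q=n-1$, this means that $x$ is a scalar multiple of $q$. Let $\xi\in\mathbb R^n$ be the normalized coefficient vector of $q$. Then $X\xi=P\xi$ and $X^\top X\xi=\xi$, and $X^\top X-I$ is negative definite on $\xi^\perp$.

Now fix $\theta\in(0,1)$ with $\theta\mathrm e^2>K$, and take $a=(n-1)/(n+1)$ in Lemma 6. Note that $a^{-n}\to\mathrm e^2$. Ordering the signals by channel, define
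$$G=\begin{pmatrix}0&X\\ \theta ZY&0\end{pmatrix},\qquad u=\begin{pmatrix}0\\ \xi\end{pmatrix},$$
and set the impulse response to zero beyond the horizon. Then $\hat c=0$, $\hat r=1$ and
$$Q=\operatorname{diag}(Q_1,\ X^\top X-I),\qquad Q_1=\theta^2Y^\top Z^\top ZY-I-b_1b_1^\top,$$
where $b_1=P\xi+\theta Y^\top Z^\top\xi$. In particular, $Qu=0$.

As $n\to\infty$, both $\|P\xi-\chi\|$ and $\|Z^\top\xi-\chi\|$ tend to zero, while $\|Y\|$ stays bounded. Hence $\|b_1-\theta d-(1-\theta)\chi\|\to0$. By Lemma 6, the smallest eigenvalue of $d\chi^\top+\chi d^\top$ is $d^\top\chi-\|d\|>-1$. Uniformly over unit vectors $x$, we obtain
$$\begin{aligned}x^\top Q_1x&\le\theta^2-1+\theta^2(d^\top x)^2-\big(\theta d^\top x+(1-\theta)\chi^\top x\big)^2+o(1)\\&\le\theta^2-1+\theta(1-\theta)+o(1)=\theta-1+o(1).\end{aligned}$$
Thus $Q$ is negative definite on $u^\perp$ for large $n$.

Changing the sign of one channel conjugates $G$ to $-G$. The convex function $c\mapsto\|G-cI\|$ is therefore even, and $r_{\min}=\|G\|$. The nonzero block of $ZY$ is the matrix of Lemma 6 of size $n-1$, with the same $a$. Consequently $r_{\min}\ge\theta a^{1-n}>K$ for large $n$.

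For $m>2$, we append zero channels, which only adds a block $-I$ to $Q$. Finally, we scale $G$ so that $r_{\min}<1/2$. This preserves the ratio $r_{\min}/\hat r$ and the definiteness of $Q$, and Lemma 5 gives asymptotic stability. ∎

Since these equilibria attract open sets, the constant in Theorem 2 is optimal as well.

The final scaling is irrelevant for (2), but it matters for (1). Suppose that $\sigma=\|G-\hat cI\|>\hat r$ at an equilibrium, with unit right singular vector $x\perp u$. Then $|b^\top x|\le\sigma+\hat r$, and $\zeta=\sqrt\beta(\sigma+\hat r)$ gives
$$x^\top M(\zeta)x\ge(\sigma+\hat r)(\sigma-\hat r-2\sqrt\beta).$$
If this is positive, the proof of Prop. 1 shows instability. Stable equilibria of the flow therefore also satisfy $\|G-\hat cI\|\le\hat r+2\sqrt\beta$.

## III. Generalizations and Extensions

Lemmas 1–3 use neither Assumption 1 nor finite dimension. This leads to the following extensions.

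### A. Continuous Time LTI Systems

On $\mathcal L^2([0,t_f],\mathbb R^m)$ with $t_f<\infty$, let
$$(Gu)(t)=g_0u(t)+\int_0^tg(t-t')\,u(t')\,\mathrm dt'$$
with an integrable impulse response $g$. We define $\hat c$, $\hat r$, $b$ and $Q$ as before, with adjoints in place of transposes. Now $\lambda_1(Q)$ denotes the maximum of the spectrum of $Q$. In this setting, no assumption on the feedthrough is needed.

**Theorem 4.** For every $g_0\in\mathbb R^{m\times m}$, inequality (8) holds at every unit input with $\hat r>0$. In particular, (9) holds at every local maximum of $\phi$ with $\hat r>0$.

*Proof.* The proofs of Lemmas 1–3 apply in any Hilbert space, so it suffices to bound the spectral radius of $T$. Write $T=T_0+T_1$, where $T_0$ is a constant matrix and $T_1$ is a convolution with an integrable kernel.

For $\xi\in\mathbb R^m$, let $x_j$ equal $\sqrt j\,\xi$ on $[t_f-1/j,t_f]$ and zero elsewhere. Then $x_j\to0$ weakly, and $\|T_1x_j\|\to0$ by Young's inequality. Hence (5) gives $\|T_0\|\le1$.

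In the equivalent norm $\|\mathrm e^{-\gamma t}x\|$, the operator $T_0$ is still a contraction, and the norm of $T_1$ tends to zero as $\gamma\to\infty$. The spectral radius of $T$ is therefore at most one, and (8) follows. At a local maximum of $\phi$, we have $Q\preceq0$ by (4). ∎

Sec. IV-B shows that equality can occur. The loss is caused by the finite horizon. For a bounded LTI system on $[0,\infty)$, long delays of an input $x$ converge weakly to zero and preserve $\|Tx\|$. Inequality (5) then gives $\|T\|\le1$, so $Q\preceq0$ and $\hat r>0$ imply $\hat r=r_{\min}$.

### B. Arbitrary Feedthrough in Discrete Time

Without Assumption 1, no uniform factor exists in discrete time. For $n=1$ and $R>1$, take
$$G=\begin{pmatrix}0&1\\R^2&0\end{pmatrix},\qquad u=e_2 .$$
Here $\hat r=1$ and $r_{\min}=R^2$, although $Q=\operatorname{diag}(-2-2R^2,\,0)$. The factor is nevertheless controlled by the eigenvalues of the feedthrough.

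**Proposition 2.** Let $g_0$ be arbitrary, and let $u$ satisfy $Q\preceq0$ and $\hat r>0$. Let $R$ be the spectral radius of $(g_0-\hat cI)/\hat r$. If $R\le1$, then (9) holds. If $R>1$, then
$$\|G-\hat cI\|\le R^{\,2(R^2+1)/(R^2-1)}\,\hat r.\tag{10}$$
For every $n\ge2$, equality is attained with $R^2=(n+1)/(n-1)$.

*Proof.* Here $\eta=1$, and $R$ is the spectral radius of $T$. The case $R\le1$ follows from Lemmas 1 and 3.

Let $\ell=\log R>0$. The function $W$ is rational. Its poles $\omega_j$ in the open unit disk, listed with multiplicity, satisfy $|\omega_j|=\mathrm e^{-2\ell_j}$ with $0<\ell_j\le\ell$. Let $B$ be the finite Blaschke product with these zeros. Lemma 2 and the maximum principle for $1/(BW)$ give $|BW|\ge1$. Hence $\ell_0=\frac12\log|BW|(0)\ge0$.

We write $\log|W|=\log|BW|-\log|B|$, apply Harnack's inequality to the first term, and differentiate the second at $-1$. Then (7) yields
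$$2\ge\ell_0+\sum_j\frac{1-|\omega_j|^2}{|1+\omega_j|^2}\ge\ell_0+\sum_j\tanh\ell_j .$$
Since $x\coth x$ is increasing and at least one for $x>0$,
$$\log|\Omega(0)|=\ell_0+\sum_j\ell_j\le2\ell\coth\ell .$$
With Lemma 1, this is (10).

For equality, take $Y$ from Lemma 6 with $a=(n-1)/(n+1)$, and let
$$G=\begin{pmatrix}0&I\\Y&0\end{pmatrix},\qquad u=\begin{pmatrix}0\\ \chi\end{pmatrix}.\tag{11}$$
Then $\hat c=0$, $\hat r=1$, $Q=0$ and $R^2=1/a$. Both sides of (10) equal $a^{-n}$. ∎

### C. Inexact Convergence

In practice, experiments stop before an equilibrium is reached. Since the eigenvalues of large nilpotent matrices are very sensitive to perturbations, one might fear that the guarantee is fragile for long horizons. The next statement shows that it is not.

**Proposition 3.** In the setting of Theorem 1 or Theorem 4, suppose that $\|\nabla\phi\|\le\epsilon_1\hat r^2$ and $H_\phi\preceq\epsilon_2\hat r^2I$ with $\epsilon_1,\epsilon_2\ge0$. Then
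$$\|G-\hat cI\|\le\mathrm e^{2+\epsilon_1+\epsilon_2}\,\hat r .$$

*Proof.* By (4), $2\lambda_1(Q)\le(\epsilon_1+\epsilon_2)\hat r^2$. The claim follows from (8). ∎

## IV. Examples

### A. A SISO System With Two Delays

Let $y(t)=u(t-1)+\theta u(t-3)$ with $0<\theta<1$ and $n=4$. The input $u=e_2$ gives $\hat c=0$, $\hat r=1$, $b=e_1+e_3$ and $Qu=0$. In the basis $e_1,e_3,e_4$ of $u^\perp$,
$$Q=\begin{pmatrix}\theta^2-1&\theta-1&0\\ \theta-1&-1&0\\0&0&-1\end{pmatrix}.$$
The leading $2\times2$ block has negative diagonal entries and determinant $2\theta(1-\theta)>0$. The equilibrium is therefore asymptotically stable under the conditions of Lemma 5.

Alternating the signs of the samples conjugates $G$ to $-G$, so
$$r_{\min}=\|G\|=\tfrac12\big(\theta+\sqrt{\theta^2+4}\big).$$
As $\theta\uparrow1$, this tends to $(1+\sqrt5)/2$. The optimal safety factor for SISO systems thus lies between the golden ratio and $\mathrm e^2$.

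### B. A First-Order System That Attains e²

In continuous time with $t_f=2$, consider the transfer matrix
$$\begin{pmatrix}0&1\\ \dfrac{p+1}{p-1}&0\end{pmatrix},$$
where $p$ is the Laplace variable. Truncating its impulse response at $t=2$ gives a stable system with the same behavior on the horizon. The operator has the form (11), where $Yx=x+2z$ with $\dot z=z+x$ and $z(0)=0$.

Apply the step $\chi\equiv1/\sqrt2$ to the second channel, so that $\hat c=0$ and $\hat r=1$. The identities $(Yx)^2-x^2=2\frac{\mathrm d}{\mathrm dt}z^2$ and $x+Yx=2\dot z$ give
$$\|Yx\|^2-\|x\|^2=2z(2)^2=\langle\chi,\,x+Yx\rangle^2 .$$
This says that $Q=0$. By the same sign symmetry as before,
$$r_{\min}^2=\|Y\|^2=1+2\int_0^2\mathrm e^{2t}\,\mathrm dt=\mathrm e^4 .$$
Hence (8) holds with equality.

## V. Conclusion

The sampling strategies for conic relations can settle on a cone that does not contain the system. For SISO and strictly proper discrete time LTI systems, we showed that enlarging a positive radius reported at a stable equilibrium by $\mathrm e^2$ always restores a valid cone on the horizon of the experiments. The factor is optimal for two or more channels. The proof reduces the stability condition to Harnack's inequality for a scalar function, and causality keeps the poles of this function out of the unit disk.

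Two questions remain open here: the exact factor for SISO systems, and whether the flow (1) converges from almost all initial conditions when $\beta\le4r_{\min}^2$.
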